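# Limits of dual prediction for dynamic imaging under non-rigid motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive online primal-dual methods pass an image and one dual variable from frame to frame. For total variation denoising under known rigid motion, this suffices to keep the symmetric regret of Dizon, Jauhiainen and Valkonen bounded. We determine what happens under deformation. We assume a constant primal step length, exactly known area-preserving motion, a sufficiently large pixel grid that moves with the material, total variation preserving comparison sequences, and deterministic predictors that see the data only through the iterates.

Firstly, every periodic affine motion through three different strains forces linear worst-case regret, for all continuous predictors and all periodic semialgebraic ones. Secondly, with $p$ continuously updated dual variables and strains of size at most $s\le 1/2$, the optimal long-run regret per frame and pixel is of order $s^{2p}$, up to factors polynomial in $p$. Bounded regret per pixel over $N$ frames therefore takes $(1+o(1))\log N/(2\log(1/s))$ dual variables.

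## 1 Introduction

A patient breathes during a scan, and a fluid shears while it is being monitored. The imaged object then changes shape as well as position, and the reconstruction has to keep up. Online optimisation does so by spending one step of an optimisation method on each frame, and predicting from the result a starting point for the next [11, 20]. We study how much prediction can achieve for the total variation denoising objectives

$$
J_k(x):=F_k(x)+\alpha\|K_kx\|_{2,1},\qquad F_k(x):=\tfrac12\|x-z_k\|^2, \tag{1.1}
$$

where $z_k$ is the data and $K_k$ the discrete gradient in frame $k$.

The POPD$_2$ method of Dizon, Jauhiainen and Valkonen [6] alternates a primal-dual predictor with a step of the method of Chambolle and Pock [3]. Its performance is measured by a *symmetric regret*. In it, the total variation terms of both the iterates and the comparison sequences are replaced by

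$$
\mathring G_N(x^{1:N}):=\sup_{\bar y\in\mathcal Y}\ \sum_{k=1}^N\langle K_kx^k,\bar y^k\rangle, \tag{1.2}
$$

where $\mathcal Y$ is a set of dual comparison sequences. By [6, Theorem 2.6], this regret is at most an initialisation term, plus a discrepancy $c_N$, plus a prediction error $e_N$.

The discrepancy drops out when the comparison sequences preserve total variation. For known rigid motion, one can also arrange $e_N\le0$. In general, however, the estimate of $e_N$ in [6, Theorem 3.2] has a contribution from every frame. Such errors remain in the later extensions [7, 15], while the regularisation theory built on (1.2) needs the algorithmic error per frame to be small [14]. It is therefore natural to ask whether a better predictor can remove them.

The closest negative results are of two kinds. Some concern particular algorithms: optimistic gradient descent-ascent can diverge in periodic bilinear games in which the extragradient method converges [8]. Others concern memory, either of static splitting methods with a prescribed algebraic form [18], or of learners that store a limited number of bits [19]. We know of no published lower bound for the symmetric regret.

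In Section 2 we define a class of methods that contains POPD$_2$ and allows $p$ dual variables instead of one. The primal step length is constant, the grid moves with the material, and the predictors may know the whole motion but see the data only through the iterates. On sufficiently large grids, and for total variation preserving comparison sequences, we then prove the following.

(a) Every periodic, affine, area-preserving motion through $2p+1$ different strains forces linear worst-case regret, if the dual update is continuous, or semialgebraic and periodic (Theorem 3.5). For $p=1$ this answers the question above in the negative.

(b) Under a rotating strain of size $s$, every continuous method loses a multiple of $p^{-7}s^{2p}$ per pixel and cycle in the worst case, however slow the rotation (Theorem 3.7).

(c) For all area-preserving motions with strains of size at most $s\le1/2$, and dual comparison sequences transported by the motion, an explicit method loses at most a multiple of $p\,s^{2p}$ per pixel and frame, beyond an initialisation term (Theorem 4.2).

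The obstruction resembles the internal model principle of control theory [9]. Bounding continuous encodings by topological means goes back to DeVore, Howard and Micchelli [5], who use the Borsuk–Ulam theorem. We use Gromov's waist theorem [10, 17], which yields a bound proportional to the number of pixels. The method in (c) combines the Cauchy–Crofton formula, familiar in imaging from [2], with a predictor-corrector step in the manner of [4, 16]. The usefulness of such steps for online saddle point problems is known from [13].

### Notation

We write $x^{1:N}:=(x^1,\dots,x^N)$. We identify $\mathbb R^2$ with $\mathbb C$, denote the conjugate of $h\in\mathbb C$ by $h^*$, and set $\langle h,h'\rangle:=\operatorname{Re}(h^*h')$. For a field $f$ on a set of pixels with values in a Hilbert space, $\|f\|$, $\|f\|_{2,1}$ and $\|f\|_{2,\infty}$ are the $\ell^2$-, $\ell^1$- and $\ell^\infty$-norms of $\xi\mapsto\|f(\xi)\|$. The projection onto a closed convex set $B$ is $\operatorname{proj}_B$. The proximal map of the data term is $\operatorname{prox}_{\tau F_k}(a)=(a+\tau z_k)/(1+\tau)$.

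## 2 Predictive methods under non-rigid motion

We describe the model and the admissible methods in Section 2.1. In Section 2.2 we estimate $\mathring G_N$ from both sides.

### 2.1 Assumptions and definitions

Let $\Omega:=\{1,\dots,n\}^2$, $X:=\mathbb R^\Omega$ and $Y:=\mathbb C^\Omega$. Let $Dx:=D_1x+iD_2x$ consist of forward differences with Neumann boundary conditions, so that $\|D\|^2\le8$. Both differences are present on $\Omega^\circ:=\{1,\dots,n-1\}^2$, which has $\nu:=(n-1)^2$ pixels.

We attach the grid to the material, so that no error is due to interpolation. In frame $k$, the pixel $\xi$ sits at $\chi_k(\xi)$ for an area-preserving map $\chi_k$. Transport by the motion then leaves the pixel values and the norm of an image unchanged. By the chain rule, the gradient in frame $k$ is $Dx$ multiplied pointwise by $A_k:=(\nabla\chi_k)^{-\top}$.

**Assumption 2.1.** We are given $\alpha>0$, a primal step length $\tau\in(0,1]$, and the following.

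(i) A *motion*, that is, real $2\times2$ matrices $A_k(\xi)$ of determinant one. In (1.1) we take $K_kx(\xi):=A_k(\xi)Dx(\xi)$.

(ii) A radius $r>0$. The primal comparison sequences are $(\bar x,\bar x,\dots)$ with $\|\bar x\|\le r$.

(iii) A set $\mathcal Y$ of sequences $\bar y$ in $Y$ with $\|\bar y^k\|_{2,\infty}\le\alpha$. It is *total variation preserving*: for each $\|\bar x\|\le r$, some $\bar y\in\mathcal Y$ satisfies $\langle K_k\bar x,\bar y^k\rangle=\alpha\|K_k\bar x\|_{2,1}$ for all $k$.

Condition (iii) is the one by which [6, Remark 2.7 and Section 3.2] obtain $c_N\le0$. It makes $\mathring G_N$ agree with the sum of the total variations on every primal comparison sequence. The symmetric regret against $\bar x$ is therefore

$$
\mathcal R_N(\bar x):=\sum_{k=1}^NF_k(x^k)+\mathring G_N(x^{1:N})-\sum_{k=1}^NJ_k(\bar x).
$$

With constant step lengths, the quantity estimated in [6, Theorem 2.6] is $\tau\inf_{\|\bar x\|\le r}\mathcal R_N(\bar x)$.

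**Example 2.2 (Transported directions).** Let $\mathcal Y_{\rm tr}$ consist of the sequences

$$
\bar y^k(\xi)=\alpha\frac{A_k(\xi)e_\xi}{|A_k(\xi)e_\xi|}
$$

with unit vectors $e_\xi$ independent of $k$. Choosing $e_\xi$ along $D\bar x(\xi)$ verifies (iii).

Every real-linear map of $\mathbb C$ with determinant one can be written uniquely as

$$
Ah=a(h+\mu h^*),\qquad |\mu|<1,\quad |a|=(1-|\mu|^2)^{-1/2}.
$$

We call the Beltrami coefficient $\mu$ the *strain* of $A$, and write $\mu_k(\xi)$ for the strain of $A_k(\xi)$. We have $\|A\|^2=(1+|\mu|)/(1-|\mu|)$. Two matrices have the same strain exactly when they differ by a rotation on the left. In particular, rigid motions have strain zero.

**Definition 2.3.** A *method with $p\ge1$ dual variables* keeps an image $x^k\in X$ and a memory $w^k\in\mathbb R^{2pn^2}\cong Y^p$. From a given $(x^0,w^0)$ it iterates

$$
x^k:=\operatorname{prox}_{\tau F_k}\bigl(a_k(x^{k-1},w^{k-1})\bigr),\qquad w^k:=b_k(x^{k-1},w^{k-1},x^k).
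$$

The maps $a_k$ and $b_k$ may depend on the entire motion, but not on the data. The method is *continuous* if every $b_k$ is continuous. It is *semialgebraic* if the $b_k$ belong to a finite set of semialgebraic maps.

We require nothing of the $a_k$, and do not limit the cost of evaluating either map. Some regularity of the $b_k$ is needed for the size of the memory to have a meaning, since one real number can encode any finite number of others.

**Example 2.4 (POPD$_2$).** With a predictor $(\breve x^k,\breve y^k):=P_{k-1}(x^{k-1},y^{k-1})$, the method of [6] applied to (1.1) reads

$$
x^k=\operatorname{prox}_{\tau F_k}(\breve x^k-\tau K_k^*\breve y^k),\qquad
y^k=\operatorname{proj}_{\{\|y\|_{2,\infty}\le\alpha\}}\bigl(\breve y^k+\sigma K_k(2x^k-\breve x^k)\bigr).
$$

This is a method with one dual variable. Here $P_k$ is the full nonlinear map of the iterate, including any dependence of its coefficients on that iterate.

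The method is continuous if the predictors are. It is semialgebraic if the predictors are semialgebraic, and both they and the motion are periodic. Each predictor tested in [6, Section 4] is given by a continuous or a semialgebraic formula.

For rigid motion, the predictor $P_k(x,y)=(x,A_{k+1}A_k^{-1}y)$ is exact on the comparison sequences of Example 2.2, and preserves the metric used in [6]. Thus $e_N\le0$. If $8\tau\sigma\le1$, then [6, Lemma 2.5] bounds $\mathcal R_N(\bar x)$ independently of $N$ and the data.

### 2.2 The temporally convolved total variation

Define $\gamma_l$ by $(1-\zeta)^{-3/2}=\sum_{l\ge0}\gamma_l\zeta^l$. Then $\gamma_0=1$ and $(l+1)\gamma_{l+1}=(l+\frac32)\gamma_l$. By induction, $1\le\gamma_l\le\frac32\sqrt l$ for $l\ge1$. We need the following form of the Cauchy–Crofton formula.

**Lemma 2.5.** *Let $A$ have determinant one and strain $\mu$. Set*

$$
\varrho_\mu(\varphi):=\tfrac12|A(ie^{i\varphi})|^{-3}
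=\tfrac12(1-|\mu|^2)^{3/2}\Bigl|\sum_{l\ge0}\gamma_l(\mu e^{-2i\varphi})^l\Bigr|^2. \tag{2.1}
$$

*Then, for all $h\in\mathbb C$ and $\theta\in\mathbb R$,*

$$
\Bigl\langle Ah,\frac{Ae^{i\theta}}{|Ae^{i\theta}|}\Bigr\rangle=\int_{\theta-\pi/2}^{\theta+\pi/2}\varrho_\mu(\varphi)\langle h,e^{i\varphi}\rangle\,d\varphi
\quad\text{and}\quad
|Ah|=\int_0^\pi\varrho_\mu(\varphi)|\langle h,e^{i\varphi}\rangle|\,d\varphi .
$$

*Proof.* The two expressions in (2.1) agree because $|A(ie^{i\varphi})|=|a|\,|1-\mu e^{-2i\varphi}|$.

A unit vector $e$ equals $\frac12\int v\,dv$, with the integral taken over the unit half-circle $\langle v,e\rangle>0$. Apply this to $e=Ae^{i\theta}/|Ae^{i\theta}|$, and substitute $v=A^{-\top}e^{i\varphi}/|A^{-\top}e^{i\varphi}|$. The half-circle becomes $|\varphi-\theta|<\pi/2$. Moreover,

$$
dv=|A^{-\top}e^{i\varphi}|^{-2}d\varphi
\quad\text{and}\quad
\langle Ah,v\rangle=|A^{-\top}e^{i\varphi}|^{-1}\langle h,e^{i\varphi}\rangle .
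$$

Since $\det A=1$, we have $|A^{-\top}e^{i\varphi}|=|A(ie^{i\varphi})|$. This proves the first formula. The second follows by taking $e^{i\theta}$ along $h$ and using the $\pi$-periodicity of $\varrho_\mu$. ∎

To a sequence $x^{1:N}$ we now associate the functions

$$
\Sigma(\xi,\varphi):=\sum_{k=1}^N\varrho_{\mu_k(\xi)}(\varphi)\langle Dx^k(\xi),e^{i\varphi}\rangle
\quad\text{and}\quad
(Sx^{1:N})(\xi,\theta):=\int_{\theta-\pi/2}^{\theta+\pi/2}\Sigma(\xi,\varphi)\,d\varphi. \tag{2.2}
$$

Both change sign when the angle increases by $\pi$. The next lemma shows that a different choice of $\mathcal Y$ cannot make $\mathring G_N$ much smaller than it is in Example 2.2.

**Lemma 2.6.** *Let Assumption 2.1 hold. Then*

$$
\mathring G_N(x^{1:N})\ge\frac\alpha3\sum_{\xi\in\Omega^\circ}\max_\theta|(Sx^{1:N})(\xi,\theta)|. \tag{2.3}
$$

*If $\mathcal Y=\mathcal Y_{\rm tr}$, then also*

$$
\mathring G_N(x^{1:N})\le\alpha\sum_{\xi\in\Omega}\int_0^\pi|\Sigma(\xi,\varphi)|\,d\varphi. \tag{2.4}
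$$

*Proof.* Inequality (2.4) is immediate from Lemma 2.5.

For (2.3), split $\Omega^\circ$ into three classes according to $\xi_1-\xi_2 \bmod 3$. Fix a class $\Omega'$ and angles $\theta_\xi$ for $\xi\in\Omega'$. The stencils $\{\xi,\xi+(1,0),\xi+(0,1)\}$ of the pixels of $\Omega'$ are disjoint. Hence some $u'\in X$ satisfies $Du'(\xi)=e^{i\theta_\xi}$ on $\Omega'$.

Let $u\in X$ be constant on each of these stencils, with no other coincidences among its values. Then $Du$ vanishes exactly on $\Omega'$ and at the corner $(n,n)$. We may ignore the corner, because every gradient vanishes there.

For small $\varepsilon>0$, the images $\pm u+\varepsilon u'$ have non-zero gradient at all other pixels. Positive multiples of them have norm at most $r$. Assumption 2.1 (iii) therefore provides $\bar y_\pm\in\mathcal Y$, and at these pixels $\bar y^k_\pm$ must equal $\alpha$ times the direction of $K_k(\pm u+\varepsilon u')$.

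The average of $\bar y_+^k$ and $\bar y_-^k$ equals $\alpha A_ke^{i\theta_\xi}/|A_ke^{i\theta_\xi}|$ on $\Omega'$. Off $\Omega'$, it tends to zero as $\varepsilon\to0$. By (1.2) and Lemma 2.5,

$$
\mathring G_N(x^{1:N})\ge\alpha\sum_{\xi\in\Omega'}(Sx^{1:N})(\xi,\theta_\xi).
$$

We finish by maximising over the angles and averaging over the three classes. ∎

## 3 Lower bounds for periodic motion

Throughout this section the motion is *affine and $m$-periodic*, meaning that $A_k(\xi)=A_k=A_{k+m}$.

The idea is as follows. During each cycle, many different sequences of iterates leave the same trace in the memory, so the method cannot later compensate for the one that occurred. We choose among them so that their contributions to $\mathring G_N$ add up. We carry this out in Section 3.1, and apply it to specific motions in Sections 3.2 and 3.3.

### 3.1 A general regret estimate

We first recall the waist theorem.

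**Theorem 3.1 ([10]; see also [17]).** *Let $f:\mathbb S^{d-1}\to\mathbb R^M$ be continuous, where $M<d$. Then $f$ has a fibre $Z$ such that, for every $t>0$, the geodesic $t$-neighbourhood of $Z$ has at least the volume of the $t$-neighbourhood of an equatorial sphere $\mathbb S^{d-1-M}$.*

**Corollary 3.2.** *For this fibre and a standard Gaussian vector $g$ in $\mathbb R^d$,*

$$
\mathbb E\max_{x\in Z}\langle g,x\rangle\ge\sqrt{(d-M)/2}.
$$

*Proof.* The maximum equals $|g|\cos\operatorname{dist}(g/|g|,Z)$, and the length and direction of $g$ are independent. By Theorem 3.1, replacing $Z$ by $\mathbb S^{d-1-M}$ does not increase the expectation. It then becomes $\mathbb E|g'|$ for a standard Gaussian vector $g'$ in $\mathbb R^{d-M}$. Finally,

$$
\mathbb E|g'|\ge(d-M)^{-1/2}\,\mathbb E\|g'\|_{\ell^1}=\sqrt{2(d-M)/\pi}. \qquad ∎
$$

To treat discontinuous predictors, we use two standard facts [1]. First-order definitions preserve semialgebraicity, and a semialgebraic map is continuous on a dense open set.

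**Lemma 3.3.** *Let $f:\mathbb R^l\times\mathbb R^d\to\mathbb R^M$ be semialgebraic. There is a $\kappa\in(0,1]$ such that every $f(t,\cdot)$ is continuous on some closed ball of radius $\kappa$ contained in the unit ball.*

*Proof.* The set of $(t,x)$ such that $f(t,\cdot)$ is discontinuous at $x$ is semialgebraic. It is therefore described by the signs of finitely many polynomials. Its slice at any $t$ has empty interior.

Fix $t$, and multiply those polynomials that do not vanish identically in $x$. Away from the zeros of the product, all signs are locally constant, so a point of the slice there would be an interior point. Hence the discontinuities of $f(t,\cdot)$ lie among the zeros of a non-zero polynomial, whose degree is bounded independently of $t$.

Every non-zero polynomial is free of zeros on some closed ball inside the unit ball, and the same ball serves all nearby polynomials. The normalised polynomials of bounded degree form a compact set, so finitely many balls suffice. We take the least of their radii as $\kappa$. ∎

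Let $X_{\rm per}\subset X$ consist of the images whose last row and column repeat the first. We regard them as functions on the discrete torus $\Omega^\circ$, on which $D$ commutes with translations. They satisfy $\|x\|\le2\|x|_{\Omega^\circ}\|$.

For $\mathbf x=(x_1,\dots,x_m)\in X^m$, we regard $S\mathbf x$ as a field on $\Omega^\circ$ with values in $L^2$ of the circle with normalised measure. By periodicity, (2.3) gives

$$
\mathring G_N(x^{1:N})\ge\frac\alpha3\|S\mathbf x\|_{2,1}
\quad\text{for}\quad x_j:=\sum_{k\le N,\ k\equiv j \bmod m}x^k. \tag{3.1}
$$

**Lemma 3.4.** *Let Assumption 2.1 hold for an affine $m$-periodic motion. Let $V\subset X_{\rm per}^m$ be a subspace of dimension $d>2pn^2$ that is invariant under the translations of the torus. Suppose that $\|S\mathbf x\|\ge\beta\|\mathbf x\|$ on $V$ for some $0<\beta\le\sqrt m$, and set $\lambda:=1-2pn^2/d$.*

*For every continuous or semialgebraic method with $p$ dual variables, there are $\kappa\in(0,1]$ and $r_0>0$ with the following property. For every $N>m$, there are data with $\|z_k\|\le\alpha n$ such that*

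$$
\mathcal R_N(\bar x)\ge10^{-5}\,\tau(\alpha\kappa\lambda\beta)^2\,\frac{\nu N}{m^2}
\qquad\text{whenever }\|\bar x\|\le r_0.
$$

*For a continuous method, $\kappa=1$.*

*Proof.* Write $a^k:=a_k(x^{k-1},w^{k-1})$ and $\ell_k:=F_k(x^k)-F_k(0)$, so that

$$
\mathcal R_N(0)=\sum_{k=1}^N\ell_k+\mathring G_N(x^{1:N}).
$$

If $z_k=0$, then $\ell_k\ge0$. We can also steer the method to any prescribed $x^k$ by supplying

$$
z_k=x^k+\frac{x^k-a^k}{\tau},
\quad\text{which gives}\quad
\tau\ell_k=\langle x^k,a^k\rangle-\bigl(1+\tfrac\tau2\bigr)\|x^k\|^2. \tag{3.2}
$$

*Step 1: test runs.* Divide the frames into $\lfloor N/(m+1)\rfloor\ge N/(4m)$ blocks of length $m+1$. Supply zero data in the frames left over at the end.

For $\mathbf x\in V$, the *test run* of $\mathbf x$ in a block steers each of the first $m$ iterates $x^k$ to the component $x_j$ with $j\equiv k \bmod m$. It steers the last iterate to zero. Given the state $(x,w)$ on entering the block, let $f(\mathbf x)$ be the memory on leaving it. The map $f$ is a composition of maps $b_k$.

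Equip $V$ with the Euclidean norm $\|S\mathbf x\|$. There is a $\kappa\in(0,1]$, independent of the block, the entering state and $\varepsilon>0$, such that $f$ is continuous on a closed ball of radius $\kappa\varepsilon$ inside the centred ball of radius $\varepsilon$. For a continuous method, $\kappa=1$. For a semialgebraic one, only finitely many compositions occur, and we apply Lemma 3.3 with the entering state and $\varepsilon$ as parameters. Now set

$$
\delta:=\frac{\tau\alpha\kappa\lambda\beta\sqrt\nu}{384\,m}
\quad\text{and}\quad
\mathcal B:=\{\mathbf x\in V\mid\|S\mathbf x\|\le\beta\delta\}.
$$

Every $\mathbf x\in\mathcal B$ has $\|\mathbf x\|\le\delta$. Consider an initial part of its test run along which

$$
\|a^k\|\le16\sqrt m\,\delta. \tag{3.3}
$$

By (3.2) and the Cauchy–Schwarz inequality, on this part

$$
\sum_k\ell_k\ge-\frac{(16m+\frac32)\delta^2}{\tau}\ge-\frac{18m\delta^2}\tau
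\quad\text{and}\quad
\|z_k\|\le\frac{18\sqrt m\,\delta}\tau\le\alpha n. \tag{3.4}
$$

*Step 2: two types of block.* We treat the blocks in order. A block is *quiet* if (3.3) holds throughout the test run of every $\mathbf x\in\mathcal B$.

If a block is not quiet, follow an offending test run up to the first frame $k$ in which (3.3) fails. In that frame supply

$$
z_k=-\frac{8\sqrt m\,\delta}{\tau}\,\frac{a^k}{\|a^k\|},
$$

and in the rest of the block supply zero. These data also have norm at most $\alpha n$. The iterate $x^k$ is a positive multiple of $a^k$ of norm at least $4\sqrt m\,\delta$. Therefore $\ell_k\ge-\langle x^k,z_k\rangle\ge32m\delta^2/\tau$. With (3.4), the $\ell_k$ of this block sum to at least $14m\delta^2/\tau$.

If block $b$ is quiet, apply Corollary 3.2 to $f$ on a sphere of radius $\kappa\beta\delta$ in $\mathcal B$ on which $f$ is continuous. This gives a compact subset $Z_b$ of that sphere on which $f$ is constant. For a standard Gaussian vector $g$ in $SV$, it satisfies

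$$
\mathbb E\max_{\mathbf x\in Z_b}\langle g,S\mathbf x\rangle\ge\kappa\beta\delta\sqrt{\lambda d/2}. \tag{3.5}
$$

The centre of the sphere does not affect this expectation.

In this block we use the test run of some $\mathbf x_b\in Z_b$. Every choice ends with the same image, namely zero, and the same memory. The construction in later blocks is thus independent of $\mathbf x_b$. We may therefore choose all the $\mathbf x_b$ after all the sets $Z_b$ are known.

*Step 3: choice within the fibres.* Let $Q$ be the number of quiet blocks. We claim that the $\mathbf x_b$ can be chosen so that

$$
\mathring G_N(x^{1:N})\ge\frac{32m\delta^2}\tau\,Q. \tag{3.6}
$$

By (3.1) we may assume $Q>0$. Let $\mathbf x_b(g)$ attain the maximum in (3.5). It is almost surely unique and is measurable, since $S\mathbf x_b(g)$ is the gradient of a support function. Put

$$
\Xi:=\frac12\sum_bS\bigl(\mathbf x_b(g)-\mathbf x_b(-g)\bigr)
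\quad\text{and}\quad R:=\kappa\beta\delta Q.
$$

Then $\|\Xi\|\le R$ and $\mathbb E\langle g,\Xi\rangle\ge R\sqrt{\lambda d/2}$.

The space $SV$ is translation invariant, so $\mathbb E\|g(\xi)\|^2=d/\nu$ for every $\xi\in\Omega^\circ$. Since $g(\xi)$ is a centred Gaussian vector, $\mathbb E\|g(\xi)\|^4\le3d^2/\nu^2$. Hölder's inequality with the exponents $4,2,4$ now yields

$$
\frac{R^2\lambda d}2\le\bigl(\mathbb E\langle g,\Xi\rangle\bigr)^2
\le\Bigl(\mathbb E\sum_\xi\|g(\xi)\|^4\Bigr)^{1/2}\,\mathbb E\|\Xi\|_{2,1}\,\bigl(\mathbb E\|\Xi\|^2\bigr)^{1/2}
\le\frac{\sqrt3\,dR}{\sqrt\nu}\,\mathbb E\|\Xi\|_{2,1}.
$$

Thus $\|\Xi\|_{2,1}\ge\lambda\sqrt\nu R/4$ for some value of $g$.

The choices $(\mathbf x_b(g))_b$ and $(\mathbf x_b(-g))_b$ produce the same iterates outside the quiet blocks. The corresponding fields $S\mathbf x$ in (3.1) therefore differ by $2\Xi$. For one of the two choices, the triangle inequality gives $\mathring G_N(x^{1:N})\ge\alpha\lambda\sqrt\nu R/12$. By the definition of $\delta$, this is (3.6).

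*Step 4: summation.* By (3.4), Step 2 and (3.6), every block of either type contributes at least $14m\delta^2/\tau$. Hence $\mathcal R_N(0)\ge\frac72N\delta^2/\tau$. For $\|\bar x\|\le r_0$,

$$
J_k(\bar x)-J_k(0)\le\tfrac12r_0^2+\alpha n\bigl(1+\max_j\|K_j\|\bigr)r_0.
$$

Choose $r_0$, independently of $N$, so that this is at most $\delta^2/\tau$. Then $\mathcal R_N(\bar x)\ge\frac52N\delta^2/\tau$, and the claim follows from $\frac52\cdot384^{-2}>10^{-5}$. ∎

### 3.2 Motions through several strains

Linear regret now follows from a count of dimensions.

**Theorem 3.5.** *Let $n\ge8p+2$. Let Assumption 2.1 hold for an affine $m$-periodic motion whose strain takes at least $2p+1$ values. For every continuous or semialgebraic method with $p$ dual variables, there are $c,r_0>0$ with the following property. For every $N>m$, there are data with $\|z_k\|\le\alpha n$ such that*

$$
\mathcal R_N(\bar x)\ge cN\qquad\text{whenever }\|\bar x\|\le r_0 .
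$$

*Proof.* Choose $2p+1$ indices $j\in\{1,\dots,m\}$ with distinct strains. Let $V$ consist of the $\mathbf x\in X_{\rm per}^m$ whose components have mean zero on the torus at these indices, and vanish at all others. Then

$$
\dim V=(2p+1)\,n(n-2)>2pn^2.
$$

By Lemma 3.4, it suffices to show that $S$ is injective on $V$.

Let $S\mathbf x=0$. Fix $\xi\in\Omega^\circ$ and write $h_j:=Dx_j(\xi)$. Differentiating (2.2) in $\theta$ gives $\Sigma(\xi,\cdot)=0$. With $t=\tan\varphi$, this reads

$$
\sum_jQ_j(t)^{-3/2}(\operatorname{Re}h_j+t\operatorname{Im}h_j)=0\quad(t\in\mathbb R),
\qquad Q_j(t):=|A_j(i-t)|^2.
$$

Each $Q_j$ is a real quadratic polynomial with exactly one root $t_j$ in the upper half-plane. These roots are distinct. Otherwise two of the quadratic forms $|A_j\,\cdot\,|^2$ would be proportional, hence equal by $\det A_j=1$, and the two strains would coincide.

Continue the identity analytically along a path to $t_j$ that avoids the other roots. All terms except the $j$th stay bounded, so $\operatorname{Re}h_j+t_j\operatorname{Im}h_j=0$. As $t_j$ is not real, $h_j=0$. Thus each $x_j$ is constant on the torus, and therefore zero. ∎

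**Remark 3.6 (Consequence for POPD$_2$).** Take $p=1$ and $n\ge10$. The theorem applies to any periodic area-preserving stretching through three shapes, however slight. If $r\le r_0$, the left-hand side of [6, Theorem 2.6] grows linearly in the worst case. Since $c_N\le0$, so does the supremum of the prediction error $e_N$ over the comparison sequences. No refinement of the estimates in [6, Theorem 3.2], and no continuous or periodic semialgebraic predictor, can prevent this.

### 3.3 Rotating strain

We next quantify the loss when the amount of stretching is constant and its axis rotates.

**Theorem 3.7.** *Let $n\ge8p+2$, $m\ge2p+2$ and $0<s<1$. Let Assumption 2.1 hold for the affine motion*

$$
A_kh=(1-s^2)^{-1/2}\bigl(h+se^{2\pi ik/m}h^*\bigr).
$$

*For every continuous method with $p$ dual variables and every $N>m$, there are data with $\|z_k\|\le\alpha n$ such that*

$$
\mathcal R_N(\bar x)\ge c\,\tau\alpha^2n^2\,\frac{s^{2p}}{p^7}\,\frac Nm
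\qquad\text{whenever }\|\bar x\|\le r_0.
$$

*Here $c>0$ is an absolute constant, and $r_0>0$ is independent of $N$ and of the method.*

*Proof.* Write $q:=2p+1$ and $\vartheta_k:=2\pi k/m$. We construct a space $V$ for Lemma 3.4, and then estimate $\beta$.

Take the unitary Fourier transform on the torus, with integer frequencies $\omega$ satisfying $|\omega_1|,|\omega_2|\le(n-1)/2$. The symbols of the two differences obey $|\hat D_j(\omega)|\ge4|\omega_j|/(n-1)$. Discard the frequencies with

$$
|\omega_1|,|\omega_2|<\frac{n-1}{8\sqrt q}.
$$

Since $n-1\ge4\sqrt q$, there are at most $\nu/(4q)$ of them. The remaining frequencies satisfy

$$
|\hat D_1(\omega)|^2+|\hat D_2(\omega)|^2\ge\frac1{4q}. \tag{3.7}
$$

Let $V$ consist of the sequences

$$
x_k=\sum_{|l|\le p}u_le^{il\vartheta_k},\qquad u_{-l}=u_l^*,
$$

where the complex periodic images $u_l$ contain none of the discarded frequencies. This space is translation invariant and has real dimension $d\ge(q-\frac14)\nu$. From $n\ge8p+2$ we get $2pn^2\le(q-\frac12)\nu$. Therefore $\lambda\ge1/(4q)$.

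By (2.1), we have $\varrho_{\mu_k}(\varphi)=\sum_{j\in\mathbb Z}\rho_{|j|}e^{ij(2\varphi-\vartheta_k)}$, where

$$
\rho_j=\tfrac12(1-s^2)^{3/2}\sum_{l\ge0}\gamma_l\gamma_{l+j}s^{2l+j}\ge\tfrac12s^j\qquad(j\ge0).
$$

The inequality uses $\gamma_{l+j}\ge1$ and $\sum_l\gamma_ls^{2l}=(1-s^2)^{-3/2}$.

Let $\mathbf x\in V$ and $U(\varphi):=\sum_{k=1}^m\varrho_{\mu_k}(\varphi)x_k$, so that

$$
\Sigma=\cos\varphi\,D_1U+\sin\varphi\,D_2U.
$$

As $m\ge2p+2$, the coefficient of $e^{2ij\varphi}$ in $U$ is $m\rho_{|j|}u_j$ for $|j|\le p$, and zero for $|j|=p+1$.

Fix a remaining frequency $\omega$, and let $v_j$ be the Fourier transform of this coefficient at $\omega$. The coefficient of $e^{i(2j-1)\varphi}$ in the Fourier transform of $\Sigma$ is

$$
t_j=\eta_-v_{j-1}+\eta_+v_j\quad(-p\le j\le p+1),
\qquad \eta_\pm:=\tfrac12\bigl(\hat D_1(\omega)\pm i\hat D_2(\omega)\bigr).
$$

By (3.7) and the parallelogram identity, $\eta:=\max|\eta_\pm|\ge1/(4\sqrt q)$.

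If $|\eta_+|=\eta$, solve for the $v_j$ upwards from $v_{-p-1}=0$. Otherwise solve downwards from $v_{p+1}=0$. In either case, each $\eta|v_j|$ is bounded by a sum of at most $q$ of the $|t_l|$. Hence

$$
\sum_{|j|\le p}|v_j|^2\le\frac{q^2}{\eta^2}\sum_j|t_j|^2\le16q^3\sum_j|t_j|^2 .
$$

The integration in (2.2) multiplies the harmonic $e^{i(2j-1)\varphi}$ by $\pm2/(2j-1)$, and here $|2j-1|\le q$. Parseval's identity in $\theta$, $\omega$ and $k$ thus gives

$$
\|S\mathbf x\|^2\ge\frac4{q^2}\sum_{\omega,j}|t_j|^2
\ge\frac{m^2s^{2p}}{16q^5}\sum_{|l|\le p}\|u_l|_{\Omega^\circ}\|^2
\ge\frac{ms^{2p}}{64q^5}\|\mathbf x\|^2 .
$$

The claim follows from Lemma 3.4 with $\kappa=1$ and $\beta^2=ms^{2p}/(64q^5)$. ∎

## 4 A method with several dual variables

We now show that the exponent $2p$ in Theorem 3.7 is attained. The motion may vary in space and need not be periodic or known in advance. We only assume $|\mu_k(\xi)|\le s\le\frac12$.

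By Lemma 2.5, a transported direction acts as the integral over a half-circle that does not move. Only the density $\varrho_{\mu_k}$ changes from frame to frame. We approximate this density by a trigonometric polynomial, so that finitely many moments of the half-circle suffice. With $T_p(\zeta):=\sum_{l<p}\gamma_l\zeta^l$, set

$$
\tilde\varrho_\mu(\varphi):=\tfrac12(1-|\mu|^2)^{3/2}\,|T_p(\mu e^{-2i\varphi})|^2 .
$$

**Lemma 4.1.** *If $|\mu|\le s\le\frac12$, then $0\le\tilde\varrho_\mu\le\frac12\sqrt{27}$ and*

$$
|\tilde\varrho_\mu-\varrho_\mu|\le\varepsilon_p\varrho_\mu\quad\text{for}\quad\varepsilon_p:=6\sqrt p\,s^p .
$$

*Proof.* The first claim follows from $|T_p(\zeta)|\le(1-|\zeta|)^{-3/2}$.

For the second, let $\psi(\zeta):=(1-\zeta)^{3/2}T_p(\zeta)$. Then $\psi(0)=1$ and $\tilde\varrho_\mu/\varrho_\mu=|\psi(\mu e^{-2i\varphi})|^2$. The recursion for $\gamma_l$ gives

$$
\psi'(\zeta)=-p\gamma_p\zeta^{p-1}(1-\zeta)^{1/2}.
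$$

For $|\zeta|\le s$, it follows that

$$
|\psi(\zeta)-1|\le\sqrt{3/2}\,\gamma_ps^p\le2\sqrt p\,s^p\le1.
$$

Consequently $\bigl||\psi(\zeta)|^2-1\bigr|\le3|\psi(\zeta)-1|\le\varepsilon_p$. ∎

Let $\mathcal P\subset L^2(0,\pi)$ be spanned by $\cos(2l-1)\varphi$ and $\sin(2l-1)\varphi$ for $1\le l\le p$. The space $\mathcal P^\Omega$ has dimension $2pn^2$. Define $L_k:X\to\mathcal P^\Omega$ by

$$
(L_kx)(\xi,\varphi):=\tilde\varrho_{\mu_k(\xi)}(\varphi)\langle Dx(\xi),e^{i\varphi}\rangle .
$$

By Lemma 4.1, $\|L_k\|^2\le\frac{27}4\cdot\frac\pi2\cdot8<85$.

Let $B\subset\mathcal P^\Omega$ consist of the fields whose value at each pixel is the orthogonal projection onto $\mathcal P$ of a function bounded by $\alpha$ in absolute value. This set is convex and compact, and its elements satisfy $\|w\|^2\le\pi\alpha^2n^2$. Moreover,

$$
\max_{w\in B}\langle f,w\rangle=\alpha\sum_{\xi\in\Omega}\int_0^\pi|f(\xi,\varphi)|\,d\varphi\qquad(f\in\mathcal P^\Omega). \tag{4.1}
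$$

The projection onto $B$ splits into one convex problem of dimension $2p$ per pixel. For $p=1$, it is the usual projection onto a disc.

---

**Algorithm 1.** Predictive online splitting with $p$ dual variables

**Require:** Step lengths $\tau,\sigma>0$ with $85\tau\sigma\le1$.

1. Set $x^0:=0$ and $w^0:=0$.
2. **For** $k\ge1$ **do**
3. $\quad\breve w^k:=\operatorname{proj}_B(w^{k-1}+\sigma L_kx^{k-1})$  ⇝ *prediction step*
4. $\quad x^k:=\operatorname{prox}_{\tau F_k}(x^{k-1}-\tau L_k^*\breve w^k)$  ⇝ *primal step*
5. $\quad w^k:=\operatorname{proj}_B(w^{k-1}+\sigma L_kx^k)$  ⇝ *dual step*

---

This is a continuous method with $p$ dual variables in the sense of Definition 2.3.

**Theorem 4.2.** *Let Assumption 2.1 hold with $\mathcal Y=\mathcal Y_{\rm tr}$, and with $|\mu_k(\xi)|\le s\le\frac12$ for all $k$ and $\xi$. Then, for all data, all $N\ge1$ and all $\bar x\in X$, Algorithm 1 satisfies*

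$$
\mathcal R_N(\bar x)\le\frac{\|\bar x\|^2}{2\tau}+\frac{\pi\alpha^2n^2}{2\sigma}+4000\,\alpha^2n^2\,p\,s^{2p}N .
$$

*Proof.* We first estimate the regret for the truncated densities. Let $\bar w\in B$. Test the optimality condition of the projection on line 5 with $\bar w$, and that on line 3 with $w^k$. Adding the results gives

$$
\langle L_kx^k,\bar w-w^k\rangle+\langle L_kx^{k-1},w^k-\breve w^k\rangle
\le\frac{\|w^{k-1}-\bar w\|^2-\|w^k-\bar w\|^2-\|w^k-\breve w^k\|^2}{2\sigma}.
$$

Young's inequality and $\tau\sigma\|L_k\|^2\le1$ give

$$
\langle L_k(x^k-x^{k-1}),w^k-\breve w^k\rangle\le\frac{\|x^k-x^{k-1}\|^2}{2\tau}+\frac{\|w^k-\breve w^k\|^2}{2\sigma}.
$$

Line 4 and the strong convexity of $F_k$ give

$$
F_k(x^k)-F_k(\bar x)+\langle L_k(x^k-\bar x),\breve w^k\rangle+\tfrac12\|x^k-\bar x\|^2
\le\frac{\|x^{k-1}-\bar x\|^2-\|x^k-\bar x\|^2-\|x^k-x^{k-1}\|^2}{2\tau}.
$$

Adding these three inequalities and summing over $k$, we obtain

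$$
\sum_{k=1}^N\Bigl(F_k(x^k)-F_k(\bar x)+\langle L_kx^k,\bar w\rangle-\langle L_k\bar x,\breve w^k\rangle+\tfrac12\|x^k-\bar x\|^2\Bigr)
\le\frac{\|\bar x\|^2}{2\tau}+\frac{\pi\alpha^2n^2}{2\sigma}. \tag{4.2}
$$

We next compare the truncated densities with the exact ones. Fix $(\xi,\varphi)$, and write $\varrho_k$ and $\tilde\varrho_k$ for their values there in frame $k$. Put

$$
t:=\langle D\bar x(\xi),e^{i\varphi}\rangle,\quad
t_k:=\langle D(x^k-\bar x)(\xi),e^{i\varphi}\rangle,\quad
P:=\sum_k\varrho_k,\quad Z:=\sum_k\varrho_kt_k .
$$

Define $\tilde P$ and $\tilde Z$ in the same way from the $\tilde\varrho_k$.

For $P\ge0$, the function $H(P,Z):=|Pt+Z|-P|t|$ is positively homogeneous, is $1$-Lipschitz in $Z$, and vanishes at $Z=0$. With $\theta:=\tilde P/P$, we therefore have $H(\tilde P,\theta Z)=\theta H(P,Z)$. Lemma 4.1 gives $|\theta-1|\le\varepsilon_p$, and so

$$
H(P,Z)-H(\tilde P,\tilde Z)\le|1-\theta|\,|Z|+|\theta Z-\tilde Z|\le3\varepsilon_p\sum_k\varrho_k|t_k| . \tag{4.3}
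$$

Multiply (4.3) by $\alpha$, integrate over $\varphi\in(0,\pi)$, and sum over $\xi$. We use (2.4) and Lemma 2.5 for the terms with exact densities. For the others we use (4.1), $\tilde\varrho_k\ge0$ and $\breve w^k\in B$. The result is

$$
\begin{aligned}
\mathring G_N(x^{1:N})-\alpha\sum_k\|K_k\bar x\|_{2,1}
&\le\max_{\bar w\in B}\sum_k\bigl(\langle L_kx^k,\bar w\rangle-\langle L_k\bar x,\breve w^k\rangle\bigr)\\
&\quad+3\varepsilon_p\alpha\sum_k\|K_k(x^k-\bar x)\|_{2,1}.
\end{aligned}
$$

Since $\|A_k(\xi)\|^2\le3$, we have $\|K_k\|^2\le24$. Hence

$$
3\varepsilon_p\alpha\|K_k(x^k-\bar x)\|_{2,1}
\le3\sqrt{24}\,\varepsilon_p\alpha n\|x^k-\bar x\|
\le\tfrac12\|x^k-\bar x\|^2+108\,\varepsilon_p^2\alpha^2n^2 .
$$

The claim follows by combining the last two estimates with (4.2), as $108\varepsilon_p^2=3888\,p\,s^{2p}$. ∎

Together, the upper and lower bounds determine how many dual variables are needed to keep the regret bounded, as it is under rigid motion.

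**Corollary 4.3.** *Fix $s\in(0,\frac12]$ and $\tau\in(0,1]$, and let $\mathcal Y=\mathcal Y_{\rm tr}$. Let $p_N$ be the least $p$ with the following property. On every grid, and for every motion with $|\mu_k(\xi)|\le s$, some continuous method with $p$ dual variables achieves*

$$
\mathcal R_N(\bar x)\le\frac{\|\bar x\|^2}{2\tau}+135\,\alpha^2n^2\quad\text{for all data and all }\bar x\in X.
$$

*Then, as $N\to\infty$,*

$$
p_N=\frac{\log N}{2\log(1/s)}+O(\log\log N).
$$

*Proof.* In Theorem 4.2, take $\sigma=1/(85\tau)$, so that $\pi/(2\sigma)<134$. Also take

$$
p=\Bigl\lceil\frac{\log N+2\log\log N}{2\log(1/s)}\Bigr\rceil .
$$

Then $4000\,p\,s^{2p}N\to0$, which proves the upper bound. In particular, $p_N=O(\log N)$.

For large $N$ we may therefore apply Theorem 3.7 with $p=p_N$, $n=8p+2$, $m=2p+2$ and $\bar x=0$. This gives $c\tau s^{2p}N\le135\,p^7(2p+2)$. Taking logarithms proves the lower bound. ∎

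## Conclusions

In the setting studied here, the regret that remains under a known deformation is caused by the size of the dual variable. A better continuous predictor cannot remove it. Each additional dual variable reduces it by essentially a factor $s^2$, and this rate is optimal.

Several questions remain. Our two bounds differ by a factor $\tau$ and a power of $p$, and for semialgebraic methods we have not quantified the constant. The hard data depend on the method, so the lower bounds say nothing about typical noise. They also rely on the step length being constant, as it is in the experiments of [6]. Decreasing step lengths give logarithmic regret for strongly convex losses [12], but respond ever more slowly to new data. Finally, we have not treated fixed grids, where interpolation adds errors of its own.
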